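# A Short Proof of the Convergence of Simulated Annealing for Maximum A Posteriori Estimation of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andrieu and Doucet proposed a simulated annealing algorithm for the Maximum A Posteriori (MAP) estimation of hidden Markov models. They showed that, under logarithmic cooling, the total variation distance between the law of the $n$th iterate and the tempered posterior tends to zero.

We give a short, self-contained proof of this theorem. It rests on the fact that the unnormalized tempered posteriors form a decreasing sequence of measures, and that Markov kernels preserve order. Laplace's formula is not needed, and neither are the original assumptions on derivatives, on the number of maxima, and on the entropy.

**Index Terms**—Data augmentation, hidden Markov models, inhomogeneous Markov chains, maximum a posteriori, simulated annealing.

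## I. INTRODUCTION

In a hidden Markov model (HMM), an unobserved finite Markov chain determines the law of each observation. The posterior density of the parameters often has several modes, so local methods may miss the MAP estimate. Andrieu and Doucet [1] addressed this problem by combining data augmentation with simulated annealing. Their main result [1, Theorem 1] is that the algorithm tracks the tempered posterior in total variation, even when the parameter space is unbounded.

Their proof follows Haario and Saksman [2], and these two papers are the closest to the present one. Over a window of iterations, the error is split into a term which measures memory of the past and a term which measures the motion of the target. The second term takes most of the work. It is expanded into a sum of distances between consecutive targets. This sum is bounded through a ratio of normalizing constants by adapting [2, Theorem 3.2], which requires differentiation under the integral sign and an entropy condition. The ratio is then estimated by Laplace's formula, which requires nonsingular Hessians. Later studies [3], [4] use drift conditions to treat kernels which are not uniformly ergodic. They pursue greater generality, and we know of no published simplification of the proof in [1].

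Here these three steps are replaced by two observations.

1. If the posterior is scaled to have maximum one, its powers $\nu_n$ decrease with $n$. Since the $n$th kernel preserves $\nu_n$, we get $\nu_mK_{m+1}\cdots K_n\ge\nu_n$. The motion of the target therefore costs at most the fraction of mass lost between $\nu_m$ and $\nu_n$.
2. Between times $n/2$ and $n$, the inverse temperature changes by a bounded amount. The fraction lost then tends to zero simply because the targets concentrate near the maximum value, a fact needed in any case to conclude that the algorithm optimizes.

The other ingredients are not new. The window and the ratio of normalizing constants come from [1], [2]. Lemmas 1 and 2 are streamlined versions of arguments in [1], Lemma 3 is standard, and loss of memory is obtained by Doeblin's classical splitting. All are proved in full. The first observation also has relatives. It can be read off the identity behind annealed importance sampling [5] when the weights are at most one. Nondecreasing invariant measures are used in [6], with functional inequalities, to study merging on discrete spaces.

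Sections II and III recall the model and the algorithm. Section IV states the results, and Section V applies them to the examples of [1]. Appendix A contains the entire proof. Appendix B, which the proof does not use, shows that some restriction on the cooling constant is necessary.

## II. MODEL AND ESTIMATION PROBLEM

### A. Bayesian Model

Let $r=(r_1,\dots,r_N)$ be a Markov chain on $S=\{1,\dots,s\}$, with initial probabilities $\pi_{0j}$ and transition probabilities $\pi_{ij}$. Given $r_k=i$ and the past, the $k$th observation has density $f_i(\cdot\mid y_1,\dots,y_{k-1},\theta_i)$. The data $y=(y_1,\dots,y_N)$ are fixed.

The parameter $\theta\in\Theta\subset\mathbb R^d$ collects the $\theta_i$ and the free coordinates of the probability vectors, and has prior density $p(\theta)$. We suppose that $0<p(y)<\infty$. All conditional densities are obtained by Bayes' rule from
$$p(\theta,r,y)=p(\theta)\,p(r\mid\theta)\,p(y\mid r,\theta).$$
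The Dirichlet form of the priors in [1] will not be used.

### B. Estimation Objective

The aim is to maximize $p(\theta\mid y)$ or, equivalently,
$$g(\theta)\triangleq\frac{p(\theta\mid y)}{M}\in[0,1],\qquad M\triangleq\max_{\theta\in\Theta}p(\theta\mid y).$$

## III. THE ANNEALING ALGORITHM

Let the temperatures $T(n)$ decrease to zero, and put $\beta_n\triangleq1/T(n)$. The initial point $\theta^{(0)}$ has an arbitrary law $\mu_0$. Given $\theta^{(n-1)}=\theta$, iteration $n$ of the algorithm of [1] has two steps.

1. Draw $r\sim p(r\mid y,\theta)$, then a candidate $\theta'\sim p(\theta'\mid y,r)$.
2. Set $\theta^{(n)}=\theta'$ with probability
$$a_n(\theta,\theta')=\min\left\{1,\,[g(\theta')/g(\theta)]^{\beta_n-1}\right\},$$
and $\theta^{(n)}=\theta$ otherwise.

At points where $g(\theta)=0$, we use the conventions $p(r\mid y,\theta)=p(r\mid y)$ and $a_n=1$. The candidate has density
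$$q(\theta,\theta')=\sum_{r\in S^N}p(r\mid y,\theta)\,p(\theta'\mid y,r),$$
so the transition kernel is
$$K_n(\theta,A)=\int_A(qa_n)(\theta,\theta')\,d\theta'+\mathbf 1_A(\theta)\left[1-\int_\Theta(qa_n)(\theta,\theta')\,d\theta'\right].\tag{1}$$

## IV. ANALYSIS OF THE ALGORITHM

### A. Notation and Assumptions

Let $\mu_n$ be the law of $\theta^{(n)}$, and let $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. We only consider indices large enough that $\beta_n>1$, and define
$$\nu_n(d\theta)\triangleq g(\theta)^{\beta_n}d\theta,\qquad Z_n\triangleq\nu_n(\Theta),\qquad\bar p_n\triangleq\nu_n/Z_n.$$
Since $0<Z_n\le\int g\,d\theta=1/M$, the tempered posterior $\bar p_n$ is well defined. It is denoted $\bar p^{1/T(n)}$ in [1].

**Assumption 1:** The functions $p(\theta)$ and $p(y\mid r,\theta)$, $r\in S^N$, are continuous on the interior of $\Theta$.

**Assumption 2:** The posterior density has a global maximum at an interior point of $\Theta$.

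**Assumption 3:** At some interior point $\theta^*$ with $p(\theta^*)>0$, we have $p(y\mid r,\theta^*)>0$ for every $r\in S^N$.

Assumptions 1 and 2 weaken their counterparts in [1]. Assumption 3 is that of [1], where positivity of the prior is taken for granted in the proof of Proposition 1. Assumption 4 of [1], on the entropy, is dropped.

All the $\pi_{ij}$ are positive at an interior point. Hence, for every $r$, the function $p(\theta,r,y)$ is continuous and positive at $\theta^*$. It follows that $p(r\mid y)>0$, and that $p(\cdot\mid y,r)$ and $g$ are continuous and positive at $\theta^*$.

### B. The Transition Kernels

**Lemma 1:** $\nu_nK_n=\nu_n$.

Call $\alpha\in(0,1)$ *admissible* if there are $\delta>0$ and a probability measure $\rho$ such that, for all large $n$,
$$K_n(\theta,\cdot)\ge\varepsilon_n\rho\quad\text{for all }\theta\in\Theta,\qquad\text{where }\varepsilon_n\triangleq\delta\alpha^{\beta_n}.\tag{2}$$
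This is the property which defines $\alpha$ in [1, Proposition 2].

**Lemma 2:** Every $\alpha\in(0,g(\theta^*))$ is admissible.

### C. The Invariant Distributions

**Lemma 3:** For every $t\in(0,1)$, $\bar p_n(g>t)\to1$ as $n\to\infty$.

### D. Convergence

**Proposition 1:** If (2) holds, then for all large $m$, all $n>m$, and all $\mu_0$,
$$\|\mu_n-\bar p_n\|\le\left(1-\frac{Z_n}{Z_m}\right)+\prod_{i=m+1}^n(1-\varepsilon_i).\tag{3}$$

**Theorem 1:** Let Assumptions 1–3 hold, let $\alpha$ be any admissible constant, and let
$$T(n)=\frac{c}{\ln(n+\gamma)},\qquad c>\ln(1/\alpha),\quad\gamma>0.$$
Then, uniformly in the initial law $\mu_0$,
$$\lim_{n\to\infty}\|\mu_n-\bar p_n\|=0\tag{4}$$
and, for every $\xi\in(0,1)$,
$$\lim_{n\to\infty}\Pr\left(\frac{p(\theta^{(n)}\mid y)}{p(\hat\theta_{\rm MAP}\mid y)}>1-\xi\right)=1.\tag{5}$$

**Remark 1:** The choice $c=-(1+\epsilon)\ln\alpha$ gives [1, Theorem 1]. The factor there is to be read as $-(1+\epsilon)$, in agreement with the exponent $1/(1+\epsilon)$ in the proof of [1, Lemma 4]. Reading it as $(-1+\epsilon)$ would allow arbitrarily small $c$, and Appendix B shows that the statement would then be false.

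**Remark 2:** The theorem also holds at the endpoint $c=\ln(1/\alpha)$, that is, for $\epsilon=0$.

## V. APPLICATIONS

The examples of [1] are switching autoregressions and Markov-modulated Poisson processes. Their Gaussian and Poisson likelihoods $p(y\mid r,\theta)$ are positive throughout the interior of $\Theta$. Granting Assumption 2, as is done in [1], we may therefore take $\theta^*=\hat\theta_{\rm MAP}$. By Lemma 2, every $\alpha\in(0,1)$ is then admissible. For these models, (4) and (5) thus hold for every $c>0$.

## VI. CONCLUSION

The convergence theorem of [1] follows from a Doeblin bound together with the monotonicity and concentration of the tempered posteriors. No information on the shape or number of the maxima is required. As in [1], the result concerns logarithmic schedules and does not cover the geometric schedules used in simulations.

## APPENDIX A
## PROOFS

**Proof of Lemma 1:** By Bayes' rule, the function $F(\theta,\theta')\triangleq g(\theta)^{\beta_n}(qa_n)(\theta,\theta')$ equals
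$$\frac{\min\{g(\theta),g(\theta')\}^{\beta_n-1}}{M}\sum_rp(r\mid y)\,p(\theta\mid y,r)\,p(\theta'\mid y,r),$$
which is symmetric in $(\theta,\theta')$. Hence, by (1),
$$\nu_nK_n(A)=\iint_{\Theta\times A}F+\nu_n(A)-\iint_{A\times\Theta}F=\nu_n(A).\qquad\blacksquare$$

**Proof of Lemma 2:** Since $S^N$ is finite, there are $\kappa>0$ and a ball $B\subset\Theta$ around $\theta^*$ on which $g\ge\alpha$ and $p(\cdot\mid y,r)\ge\kappa$ for all $r$. For $\theta\in\Theta$ and $\theta'\in B$, we get $q(\theta,\theta')\ge\kappa$. As $g(\theta)\le1$, we also get $a_n(\theta,\theta')\ge\alpha^{\beta_n}$. Thus (2) holds with $\rho$ uniform on $B$ and $\delta=\kappa\operatorname{vol}(B)$. $\blacksquare$

**Proof of Lemma 3:** Fix $\tau\in(t,1)$. The set $\{g>\tau\}$ contains a ball around an interior maximum, so it has positive volume. Therefore
$$\bar p_n(g\le t)\le\frac{t^{\beta_n-1}\int_\Theta g\,d\theta}{\tau^{\beta_n-1}\int_{\{g>\tau\}}g\,d\theta}\longrightarrow0.\qquad\blacksquare$$

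**Proof of Proposition 1:** Put $P=K_{m+1}\cdots K_n$. Since $g\le1$, we have $\nu_{i-1}\ge\nu_i$, so Lemma 1 gives $\nu_{i-1}K_i\ge\nu_i$. By induction, $\nu_mP\ge\nu_n$, that is, $\bar p_mP\ge(Z_n/Z_m)\bar p_n$. Hence, for every Borel set $A$,
$$\bar p_n(A)-\bar p_mP(A)\le1-Z_n/Z_m.\tag{6}$$

By (2), $R_i(\theta,\cdot)\triangleq K_i(\theta,\cdot)-\varepsilon_i\rho$ is a nonnegative kernel of mass $1-\varepsilon_i$. If a signed measure $\sigma$ has total mass zero, then so does $\sigma K_i$, and $\sigma K_i=\sigma R_i$. Since $\mu_n=\mu_mP$, it follows that
$$\bar p_mP(A)-\mu_n(A)=(\bar p_m-\mu_m)R_{m+1}\cdots R_n(A)\le\prod_{i=m+1}^n(1-\varepsilon_i).\tag{7}$$
Adding (6) and (7), for $A$ and for its complement, gives (3). $\blacksquare$

**Proof of Theorem 1:** Take $m=\lceil n/2\rceil$ in (3). With $\lambda=\ln(1/\alpha)/c<1$, we have
$$\sum_{i=m+1}^n\varepsilon_i\ge\lfloor n/2\rfloor\,\delta\,(n+\gamma)^{-\lambda}\longrightarrow\infty,$$
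so the product in (3) tends to zero. Moreover $\beta_n-\beta_m\le(\ln2)/c$. For each $t\in(0,1)$, Lemma 3 then gives
$$1\ge\frac{Z_n}{Z_m}=\int g^{\beta_n-\beta_m}\,d\bar p_m\ge t^{(\ln2)/c}\,\bar p_m(g>t)\longrightarrow t^{(\ln2)/c}.\tag{8}$$
Letting $t\uparrow1$ shows that $Z_n/Z_m\to1$, which proves (4). Finally,
$$\mu_n(g>1-\xi)\ge\bar p_n(g>1-\xi)-\|\mu_n-\bar p_n\|\longrightarrow1,$$
which is (5). The convergence is uniform because the right side of (3) does not involve $\mu_0$. $\blacksquare$

**Proof of Remark 2:** Take $m=\lceil n/L\rceil$ with $L>1$ fixed. Then (8) holds with $\ln L$ in place of $\ln2$, so $Z_n/Z_m\to1$. Now $\varepsilon_i=\delta/(i+\gamma)$, so $\sum_{i=m+1}^n\varepsilon_i\to\delta\ln L$. The right side of (3) thus has upper limit at most $L^{-\delta}$, and $L$ is arbitrary. $\blacksquare$

## APPENDIX B
## A MODEL IN WHICH SMALL COOLING CONSTANTS FAIL

*The model.* Take $s=2$, $N=1$, and $\theta_1,\theta_2\in(-1,0)\cup(0,1)$. The observation is binary, with $f_i(1\mid\theta_i)=\mathbf 1\{\theta_i>0\}$, and $y_1=1$. Put
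$$D=\{\theta_1>0>\theta_2\},\qquad D'=\{\theta_2>0>\theta_1\},\qquad H=\{\theta_1,\theta_2>0\}.$$
With $\phi(x)=|x|(1-|x|)$, choose the prior
$$p(\theta)\propto W\,\phi(\theta_1)\phi(\theta_2)\phi(\pi_{01})\phi(\pi_{11})\phi(\pi_{21}),$$
where $W=1$ on $D$, $W=\eta\in(0,1)$ on $H$, and $W=2$ elsewhere.

The likelihood equals $\pi_{01}$ on $D$, $1-\pi_{01}$ on $D'$, $1$ on $H$, and $0$ elsewhere. The posterior is smooth and bounded on a bounded set. It has a unique global maximum, which is nondegenerate and lies in $D'$, and $g\le1/2$ on $D$. All four assumptions of [1] hold, with $\theta^*\in H$.

From any point of $D$, the candidate has the same law $Q=p(\cdot\mid y,r_1=1)$, carried by $D\cup H$. As $\eta\to0$, both $Q(H)$ and $h\triangleq\sup_Hg$ tend to zero, while $Q(\cdot\mid D)$ and the restriction of $g$ to $D$ do not change. We can therefore fix $\eta$ and $b>h$ so that $G=D\cap\{g\ge b\}$ satisfies $Q(G)\ge1/2$.

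*The trap.* Let $\gamma=5$ and $k_n=\lceil3\ln(n+5)\rceil$. For all sufficiently small $c$,
$$(\beta_n-1)\ln(b/h)>4k_n\qquad\text{for all }n\ge0.\tag{9}$$
Start in $G$. Until it leaves $D$, the chain can be generated from independent candidates $X_j\sim Q$ and independent standard exponential variables $E_j$, by accepting $X_j$ when
$$(\beta_j-1)\ln\left[g(\theta^{(j-1)})/g(X_j)\right]\le E_j.$$

Call the window $J_n=\{n+1,\dots,n+k_n\}$ *good* if $X_j\in G$ for some $j\in J_n$ and $\sum_{j\in J_n}E_j\le4k_n$. Since $\mathbb E\,e^{E_j/2}=2$, Markov's inequality shows that $J_n$ fails to be good with probability at most
$$2^{-k_n}+(2e^{-2})^{k_n}\le2(n+5)^{-2}.$$
Summing over $n\ge0$, all windows are good with probability at least $1/2$.

On this event, suppose that $\theta^{(n)}\in G$. By (9), $\ln g$ falls by less than $\ln(b/h)$ during $J_n$, so the chain cannot enter $H$. At a time $j\in J_n$ with $X_j\in G$, it either accepts $X_j$ or stays at a higher point of $D$. In both cases $\theta^{(j)}\in G$. By induction the chain never leaves $D$.

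Hence (5) fails for $\xi=1/2$, and by Lemma 3 so does (4). $\blacksquare$
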